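\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hf}{\hat f}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimizing Lipschitz Submodular Functions\\ with $\tO(n(L/\eps)^{3/2})$ Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

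\begin{document}
\maketitle

\begin{abstract}
In this paper we reduce the number of evaluations needed to globally minimize a continuous submodular function. Let $f:[0,1]^n\to\R$ be submodular and $L$-Lipschitz in the $L^\infty$-norm, and let $0<\eps\le L$. We give a randomized algorithm that finds an $\eps$-additive approximate minimizer of $f$ with high probability from $\tO(n(L/\eps)^{3/2})$ exact function values. The algorithm of Axelrod, Liu and Sidford (SODA 2020) uses $\tO(n(L/\eps)^6)$.

The result follows from one for grids. A submodular function from $\{0,\dots,k\}^n$ to $[-1,1]$ can be minimized to additive error $\eps$ with $\tO(nk+n\sqrt k/\eps+n/\eps^{3/2})$ evaluations, improving on $\tO(nk^4/\eps^2)$. The main step shows that the error made by sampling the kinks of the convex extension is controlled by the curvature of those same kinks.
\end{abstract}

\section{Introduction}

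A real function $f$ on a product of totally ordered sets is \emph{submodular} if
\[ f(x)+f(y)\ge f(\max\{x,y\})+f(\min\{x,y\}) \]
for all $x,y$, with the maximum and minimum taken coordinatewise. On $\{0,1\}^n$ these are the submodular set functions, and submodular function minimization (SFM) is a basic problem of combinatorial optimization. On larger grids they include many labeling energies from computer vision. On $[0,1]^n$, a twice differentiable function is submodular exactly when its mixed second derivatives are nonpositive. We access $f$ through an \emph{evaluation oracle}, which returns $f(x)$ exactly, and we count oracle calls.

\paragraph{Nonconvex optimization:} Every function of one variable is submodular, so continuous submodular functions can have exponentially many local minima. Bach \cite{Bach19} showed that their global minima can nevertheless be approximated in polynomial time. Axelrod, Liu and Sidford \cite{ALS20} then made the dependence on the dimension nearly linear, at the price of a factor $(L/\eps)^6$, where $L$ is the $L^\infty$-Lipschitz constant. In one dimension the right factor is $L/\eps$. This leaves the question of what accuracy costs once we insist on nearly linear dependence on $n$.

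There are two obstacles. Each coordinate has about $L/\eps$ candidate values, so one subgradient of the convex extension costs about $nL/\eps$ calls. Stochastic subgradients are cheaper, but averaging away their noise costs a factor $(L/\eps)^2$. In this paper we get past both.

\subsection{Our results}

\begin{theorem}[Continuous submodular function minimization]\label{thm:cont}
Let $f:[0,1]^n\to\R$ be submodular and $L$-Lipschitz in the $L^\infty$-norm. Given $L$ and $0<\eps\le L$, we can compute a random point $x$ with $\E[f(x)]\le\min f+\eps$ using $\tO(n(L/\eps)^{3/2})$ oracle calls.\footnote{$\tO$ hides factors polylogarithmic in $n$, $k$ and the inverse relative accuracy.}
\end{theorem}

Differentiability is not needed. We obtain Theorem~\ref{thm:cont} by discretization from the following result, which has no Lipschitz assumption.

\begin{theorem}[Submodular function minimization on a grid]\label{thm:grid}
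Let $f:\{0,\dots,k\}^n\to[-1,1]$ be submodular and let $0<\eps\le1$. We can compute a random point $x$ with $\E[f(x)]\le\min f+\eps$ using
\[ \tO\big(nk+n\sqrt k/\eps+n/\eps^{3/2}\big) \]
oracle calls.
\end{theorem}

The bounds on oracle calls hold on every run. By Markov's inequality, the best of $O(\log n)$ runs with accuracy $\eps/2$ has error at most $\eps$ with high probability.

We do not show that the exponent $3/2$ is optimal. The one-dimensional case only rules out exponents below $1$. Also, the computation between oracle calls is polynomial (in real arithmetic), but we do not claim that it is nearly linear, as it is in \cite{ALS20}.

\subsection{Previous Work}

For set functions, exact minimization takes $\tO(n^2)$ oracle calls in weakly polynomial time \cite{LSW15} and, by recent work of Ene and Nguyen \cite{EN26}, in strongly polynomial time. Chakrabarty, Lee, Sidford and Wong \cite{CLSW17} introduced the idea of sampling subgradient differences by binary search, and obtained additive error $\eps$ with $\tO(n^{5/3}/\eps^2)$ calls. This became $\tO(n^{3/2}/\eps^2)$ in \cite{HRRS19} and $\tO(n/\eps^2)$ in \cite{ALS20}.

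For larger domains, Bach \cite{Bach19} developed the convex extension that we use, and minimized it with $\tO((nL/\eps)^3)$ calls. Treating the grid as a family of subsets of $nk$ elements and using exact algorithms gives bounds quadratic in $nk$. The closest work to ours is \cite{ALS20}. To our knowledge it has the best published bounds that are nearly linear in $n$; see Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|}
\hline
Setting & \cite{ALS20} & This paper\\ \hline\hline
$[0,1]^n$, $L$-Lipschitz & $\tO(n(L/\eps)^6)$ & $\tO(n(L/\eps)^{3/2})$\\ \hline
$\{0,\dots,k\}^n$, range $[-1,1]$ & $\tO(nk^4/\eps^2)$ & $\tO(nk+n\sqrt k/\eps+n/\eps^{3/2})$\\ \hline
\end{tabular}
\caption{Oracle calls for minimizing a submodular function to additive error $\eps$.}\label{tab}
\end{table}

We borrow several tools from convex optimization and online learning. Randomized smoothing was used for acceleration in \cite{DBW12} and for SFM in \cite{CGJS23}. Our loop is an accelerated variance-reduced method \cite{JZ13,AZ17}, with anchored inner steps as in \cite{CJST19,AM22} and a form of Hessian-driven damping \cite{ACFR22}. Adding a small logarithmic barrier to the entropy is an idea from bandit learning \cite{BCL18}. Our noise analysis smooths a potential by a random linear term, as in the analysis of follow-the-perturbed-leader \cite{KV05,ALST14}.

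\subsection{Organization}

Section~\ref{sec:overview} outlines the approach and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sample} gives two sampling procedures, and Section~\ref{sec:est} builds subgradient estimators from them. Section~\ref{sec:alg} presents the algorithm and proves Theorems~\ref{thm:cont} and~\ref{thm:grid}. Appendix~\ref{sec:proofs} contains the deferred proofs.

\subsection{Overview}\label{sec:overview}

Take $k\approx1/\eps$. The convex extension assigns a value to a tuple of $n$ measures on $\{0,\dots,k\}$. Our algorithm builds up these measures in about $\sqrt k$ rounds of $\tO(nk)$ oracle calls. Each round takes one \emph{snapshot} of the gradient of a smoothed extension. It then runs stochastic mirror descent, sampling only the change in the gradient since the snapshot.

The difficulty is the snapshot. We can afford one exact subgradient of the unsmoothed extension, but the smoothed gradient can only be sampled. With $k$ samples per coordinate its error is about $k^{-1/2}$, far more than a variance argument can tolerate.

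We therefore arrange for the error to have a particular shape. We start from the exact subgradient and correct it by sampling the kinks that are crossed as the smoothing is turned on. The error then lies along directions in which the function is curved. An iterate that exploits the error should have to pay for that curvature.

Making this precise takes care, since the Hessian can change completely over a very short distance. We compare the sampling error with the change in the true gradient under a Gaussian perturbation of the measures. That change is bounded by convexity alone. The comparison uses only the fact that a nonnegative polynomial of low degree cannot be much larger at one point than its average.

Finally, the perturbed measures must stay nonnegative, so a value with little mass can only be perturbed a little. The comparison is weakest at such values. The log barrier compensates for this, because it charges the iterate for moving to a value in inverse proportion to that value's recent mass.

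\section{Preliminaries}\label{sec:prelim}

\paragraph{Miscellaneous notation.} Inner products and the norms $\|\cdot\|_1,\|\cdot\|_\infty$ of arrays are entrywise. Until Section~\ref{sec:final}, $f:\{0,\dots,k\}^n\to[-n,n]$ is submodular with $f(0)=0$ and minimum $f^*$. Let $N$ be the larger of $nk$ and a large constant, and let $V=\lceil\ln^2N\rceil$. We write $\alpha\lesssim\beta$ for $\alpha\le V^{O(1)}\beta$. A quantity is \emph{negligible} if it is $N^{-\omega(1)}$; an example is $N^{O(1)}2^{-V}$.

\paragraph{Continuous extension.} We call coordinates \emph{rows} and their values \emph{labels}. The \emph{cell} $c=(a,j)\in[n]\times[k]$ is the step that raises row $a$ from label $j-1$ to label $j$. An ordering of the cells that is increasing within each row describes a path from $(0,\dots,0)$ to $(k,\dots,k)$. Its \emph{greedy vector} records the change of $f$ at each cell. Let $g^\circ$ be the greedy vector of the lexicographic ordering.

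Let $\cC\subseteq\R^{n\times k}$ be the cone of arrays with nonincreasing rows. For $Z\in\cC$, order the cells by decreasing value, breaking ties lexicographically. Let $g(Z)$ be the resulting greedy vector and put $\hf(Z)=\ip{g(Z)}{Z}$. The \emph{level points} of $Z$ are the points $x(Z,h)$ with $x(Z,h)_a=|\{j:Z_{aj}>h\}|$.

\begin{theorem}[\cite{Bach19}]\label{thm:bach}
Every greedy vector $g$ satisfies $\ip gZ\le\hf(Z)$ for all $Z\in\cC$. If the entries of $Z\in\cC$ lie in $[0,1]$, then $\hf(Z)=\int_0^1f(x(Z,h))\,\dd h$.
\end{theorem}

In particular $\hf$ is convex on $\cC$ with subgradient $g(Z)$.

\paragraph{Measures on labels.} For an array $\mu$ indexed by rows and labels, let $(T\mu)_{aj}=\sum_{l\ge j}\mu_{al}$ for $j\in[k]$. Then $T\mu\in\cC$ when $\mu\ge0$. Let $\Delta$ be the set of $\mu\ge0$ whose rows sum to one. We use the Bregman divergence of the entropy plus a log barrier,
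\begin{equation}\label{eq:B}
B(\mu,w)=\sum_{a,j}\mu_{aj}\ln\frac{\mu_{aj}}{w_{aj}}+\frac1{k+1}\sum_{a,j}\Big(\frac{\mu_{aj}}{w_{aj}}-1-\ln\frac{\mu_{aj}}{w_{aj}}\Big).
\end{equation}
On $\Delta$ it is $1$-strongly convex in $\mu$ for the Euclidean norm. Pinsker's inequality gives $\|T(\mu-w)\|_\infty^2\le2B(\mu,w)$.

Fix a balanced binary tree on the labels of each row, call its nodes \emph{dyadic intervals}, and let $Q_0=\sum_D\mathbf 1_D\mathbf 1_D^\top$, summed over all of them. Each label lies in at most $V$ dyadic intervals. Each suffix of a row is a disjoint union of at most $V$ of them. If $b=\sum_D\beta_D\mathbf 1_D$, then $b^\top Q_0^{-1}b\le\sum_D\beta_D^2$.

\paragraph{Probability.} We use the following standard facts.
\begin{itemize}
\item[(P1)] Let $\Lambda$ be convex. Its expectation under $\cN(0,C)$ is monotone in $C$. For independent bounded vectors $\bz_i$ and independent standard Gaussians $\omega_i$, symmetrization gives $\E\Lambda(\sum_i(\bz_i-\E\bz_i))\le\E\Lambda(3\sum_i\omega_i\bz_i)$.
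\item[(P2)] Let $\E_\rho$ refer to jointly Gaussian $\chi,\chi'\sim\cN(0,C)$ with cross-covariance $\rho C$, where $0\le\rho<1$. For Lipschitz maps $v,y$ with Jacobians $\partial v,\partial y$,
\[ \tfrac{\dd}{\dd\rho}\E_\rho\ip{v(\chi)}{y(\chi')}=\E_\rho\tr\big(\partial v(\chi)\,C\,\partial y(\chi')^\top\big). \]
\item[(P3)] (Matrix Chernoff \cite{Tro12}.) Let $M_i$ be independent $p\times p$ matrices with $0\preceq M_i\preceq C$ and $\E\sum_iM_i\preceq C$, where $C\succ0$. Then $\sum_iM_i\preceq VC$ except with probability $p(e/V)^V$.
\end{itemize}

\section{Sampling from the Continuous Extension}\label{sec:sample}

The two lemmas of this section are proved in Appendix~\ref{sec:proofs}. The first shows that all greedy vectors are close to $g^\circ$, with a bound independent of $k$, and that the difference can be sampled at any point.

\begin{lemma}[Sampling a cell]\label{lem:cell}
Let $W=12n\lceil\log_22n\rceil$. Then $\|g(Z)-g^\circ\|_1\le W$ for all $Z\in\cC$. After $O(nk)$ calls of preprocessing, the following takes $O(\log N)$ calls for any given $Z\in\cC$: output each cell $c$, along with $g(Z)_c$, with probability $|g(Z)_c-g^\circ_c|/W$, and otherwise output nothing.
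\end{lemma}

We smooth $\hf$ by shifting rows. Let $\xi_1,\dots,\xi_n$ be independent logistic variables. Their distribution function is $\sigma(u)=1/(1+e^{-u})$ and their density is $\sigma'=\sigma(1-\sigma)$. View $\xi$ as an array that is constant on each row. For $t>0$ and $Z,Z'\in\cC$ define
\begin{gather*}
F_t(Z)=\E\hf(Z+t\xi),\qquad G_t(Z)=\E g(Z+t\xi),\\
D_t(Z',Z)=F_t(Z')-F_t(Z)-\ip{G_t(Z)}{Z'-Z}\ge0.
\end{gather*}
Since $\E\xi=0$, Lemma~\ref{lem:cell} gives $0\le F_t-\hf\le tW\,\E\|\xi\|_\infty\lesssim tn$.

The greedy vector of $Y=Z+t\xi$ jumps when two cells $c=(a,j)$ and $c'=(b,l)$ with $a\ne b$ tie. The size of the jump is
\[ \kappa_{cc'}=f(x+e_a)+f(x+e_b)-f(x)-f(x+e_a+e_b)\ge0, \]
where $x_a=j-1$, $x_b=l-1$, and the other coordinates of $x$ are those of $x(Y,Y_c)$.

The \emph{kink measure} $\cK_{Z,t}$ on triples $(c,c',\xi)$ is defined as follows. For each ordered pair $(c,c')$, draw all of $\xi$ except $\xi_a$, choose $\xi_a$ so that $Y_c=Y_{c'}$, and give the outcome weight $\kappa_{cc'}\sigma'(\xi_a)/t$. Solving for $\xi_b$ instead gives the same measure, so it is symmetric in $c,c'$. Inside integrals we write $d=(e_c-e_{c'})/\sqrt2$.

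\begin{lemma}[Sampling a kink]\label{lem:kink}
The map $(Z,t)\mapsto G_t(Z)$ is continuously differentiable on $\cC\times(0,\infty)$. Its derivative in the direction $(v,\dot t)$ is
\begin{equation}\label{eq:deriv}
\int\ip{d}{v+\dot t\xi}\,d\;\dd\cK_{Z,t}.
\end{equation}
Moreover $(t/W)\cK_{Z,t}$ has total mass at most one. With $O(\log N)$ calls we can sample from it, returning nothing with the remaining probability.
\end{lemma}

Integrating \eqref{eq:deriv} twice shows that, for $Z,Z+v\in\cC$,
\begin{equation}\label{eq:taylor}
D_t(Z+v,Z)=\int_0^1(1-\lambda)\int\ip dv^2\,\dd\cK_{Z+\lambda v,t}\,\dd\lambda\le\frac Wt\|v\|_\infty^2.
\end{equation}

\section{Estimating Smoothed Subgradients}\label{sec:est}

From now on $k=m^2$ for an integer $m$, and $J$ is an integer with $1\le J\le m$. Set
\[ \gamma=J^{-1/2},\qquad\tau=N^{-10},\qquad t_0=\tau^2,\qquad\Gamma=\ln(1/t_0),\qquad R=V^{c_0}k. \]
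Here $c_0$ is a sufficiently large integer constant. No exponent hidden in $\lesssim$ depends on $c_0$. We say that $t$ is \emph{log-uniform} if it has density $1/(\Gamma t)$ on $[t_0,1]$. When a sampler returns nothing, the corresponding estimate is zero.

\subsection{The potential and its perturbation}

Let $s(t)=\min\{1,t/\gamma\}$, and let $\pi$ be the probability measure on $[t_0,1]$ with density $1/(A\,s(t))$. The normalizer satisfies $\frac12\le A\lesssim1$, and $\pi([t_0,\gamma])\lesssim\gamma$. Our potential is
\[ \Phi=\int F_t\,\pi(\dd t),\qquad\text{so that}\qquad0\le\Phi-\hf\lesssim n. \]

A \emph{state} is an array $\nu$ of label masses whose entries are positive multiples of $\tau$ and at most $N^2$. Let $Z_\nu$ be $T\nu$ with $a\tau/n$ added to every entry of row $a$. Entries of $Z_\nu$ in different rows then differ by at least $\tau/n$.

We perturb a state by $\chi\sim\cN(0,Q_\nu^{-1})$, where
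\[ Q_\nu=V^2\diag(\nu_{aj}^{-2})+V^4J\,Q_0. \]
Let $\Omega_\nu$ be the set of $\chi$ with $|\chi_{aj}|\le\nu_{aj}$ for all $a,j$ and $|\ip{\mathbf 1_D}{\chi}|\le\gamma/V$ for all dyadic $D$. Each of these bounds is at least $V$ standard deviations, so $\chi\in\Omega_\nu$ except with negligible probability. Let $\bar\chi=\chi$ in that case, and otherwise let $\bar\chi$ be $\chi$ scaled down to the boundary of $\Omega_\nu$. Then $\nu+\bar\chi\ge0$ and $\|T\bar\chi\|_\infty\le\gamma$. Define
\[ X_t=Z_\nu+s(t)T\bar\chi\in\cC,\qquad y_\nu(\chi)=\int G_t(X_t)\,\pi(\dd t),\qquad\cG(\nu)=\E\,y_\nu(\chi). \]
The vector $\cG(\nu)$ is an average of greedy vectors. To measure how well it acts as a subgradient of $\Phi$, define on $\cC$ the nonnegative convex functions
\[ \Pi_{\nu,\chi}(Z')=\int D_t(Z',X_t)\,\pi(\dd t),\qquad\Pi_\nu=\E\,\Pi_{\nu,\chi}. \]

\begin{lemma}\label{lem:approx}
For every state $\nu$, every $\chi$ and every $Z'\in\cC$,
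\begin{equation}\label{eq:identity}
\Pi_{\nu,\chi}(Z')-\Pi_{\nu,\chi}(Z_\nu)=\Phi(Z')-\Phi(Z_\nu)-\ip{y_\nu(\chi)}{Z'-Z_\nu},
\end{equation}
and $\Pi_{\nu,\chi}(Z_\nu)\le\delta$, where $\delta=2\Gamma W/J\lesssim n/J$. Consequently, for any two states,
\begin{equation}\label{eq:damping}
\ip{2\cG(\nu')-\cG(\nu)}{Z_{\nu'}-Z_\nu}\ge\Phi(Z_{\nu'})-\Phi(Z_\nu)+\Pi_\nu(Z_{\nu'})-3\delta.
\end{equation}
\end{lemma}
\begin{proof}
The identity follows from the definition of $D_t$. By \eqref{eq:taylor}, $D_t(Z_\nu,X_t)\le Ws(t)^2\gamma^2/t$, whose integral against $\pi$ is at most $\Gamma W\gamma^2/A\le\delta$.

Write $v=Z_{\nu'}-Z_\nu$ and $\phi=\Phi(Z_{\nu'})-\Phi(Z_\nu)$. Averaging \eqref{eq:identity} at $\nu'$ gives $\ip{\cG(\nu')}{v}\ge\phi-\delta$. Averaging it at $\nu$ gives $\ip{\cG(\nu)}{v}\le\phi-\Pi_\nu(Z_{\nu'})+\delta$. These combine to give \eqref{eq:damping}.
\end{proof}

The term $\Pi_\nu$ in \eqref{eq:damping} will pay for the errors of both estimators below.

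\subsection{Estimating differences}

\begin{lemma}\label{lem:diff}
Let $\nu,\nu'$ be states with $\|Z_{\nu'}-Z_\nu\|_\infty\le2m$. There is a procedure $\textsc{Difference}(\nu,\nu')$ that makes $O(\log N)$ calls and returns a bounded random vector $\bz$ with
\[ \E\bz=\cG(\nu')-\cG(\nu),\qquad\E\|\bz\|_1^2\lesssim n\big(\Pi_\nu(Z_{\nu'})+n/J\big). \]
\end{lemma}
\begin{proof}
Draw perturbations for the two states, giving points $X_t$ and $X'_t$. This needs no oracle calls. We estimate $\int(G_t(X'_t)-G_t(X_t))\,\pi(\dd t)$ in three parts and add the results.

For $t\le\gamma$, draw $t$ from $\pi$ conditioned on this range, draw $\xi$, and apply Lemma~\ref{lem:cell} at $X_t+t\xi$ and at $X'_t+t\xi$. Each application gives an unbiased estimate $\pm We_c$ of $g-g^\circ$. Multiply their difference by $\pi([t_0,\gamma])$. Its squared norm is $\lesssim\gamma^2n^2=n^2/J$.

For $t>\gamma$, treat separately the segment from $X_t$ to $Z_{\nu'}$ and the segment from $Z_{\nu'}$ to $X'_t$. Write either one as running from $P_t$ to $P_t+v_t$. Draw $t$ log-uniformly, returning zero if $t\le\gamma$. Draw $\lambda\in[0,1]$ with density $1/(\Gamma'(1-\lambda+t_0))$, where $\Gamma'=\ln(1+1/t_0)$. Sample a kink at $(P_t+\lambda v_t,t)$ and return
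\[ (\Gamma\Gamma'W/A)\,(1-\lambda+t_0)\,\ip d{v_t}\,d. \]
This is unbiased by \eqref{eq:deriv}. By \eqref{eq:taylor} its expected squared norm is
\[ \lesssim n\int_\gamma^1\Big(D_t(P_t+v_t,P_t)+2t_0\frac Wt\|v_t\|_\infty^2\Big)\pi(\dd t). \]
The term containing $t_0$ contributes less than $1/J$ to the integral. The other term contributes at most $\Pi_\nu(Z_{\nu'})$ in expectation for the first segment, and at most $\delta$ for the second.
\end{proof}

\subsection{Taking a snapshot}

Fix a state $\nu$ and write $Z=Z_\nu$. Integration by parts gives
\begin{equation}\label{eq:path}
y_\nu(\chi)=G_{t_0}(X_{t_0})+\int_{t_0}^1\pi([t,1])\,\tfrac{\dd}{\dd t}G_t(X_t)\,\dd t.
\end{equation}
We have $\|X_{t_0}-Z\|_\infty\le t_0$, and entries of $Z$ in different rows are $\tau/n$ apart. So $G_{t_0}(X_{t_0})$ differs negligibly from $g(Z)$.

To estimate the integral, draw $\chi$ and a log-uniform $t$, sample a kink at $(X_t,t)$, and form
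\[ \bz=\Gamma W\,\pi([t,1])\,\ip{d}{\xi+s'(t)T\bar\chi}\,d. \]
Replace $\bz$ by zero if $\|\xi\|_\infty>V$. This changes its mean negligibly, since there are at most $N^2$ pairs of cells, each with $\kappa_{cc'}\le4n$, and logistic tails are exponential. The coefficient of $d$ is now $\lesssim n$ in absolute value.

The procedure $\textsc{Snapshot}(\nu)$ returns $g(Z)$ plus the average of $nR$ independent copies of $\bz$. It makes $\tO(nk)$ calls. By \eqref{eq:deriv} and \eqref{eq:path}, its output is $\cG(\nu)+\zeta$ with $\|\E\zeta\|_1$ negligible.

The next lemma is our main technical result. It bounds what any point can gain from the error $\zeta$.

\begin{lemma}[Snapshot error]\label{lem:snap}
Let $w\in\Delta$ have positive entries, and let $1\le\ell\le m$ satisfy $\ell w\le2\nu$. Then every random $\mu\in\Delta$, however it depends on $\zeta$, satisfies
\[ \E\,\ell\ip{\zeta}{T(w-\mu)}\le\tfrac14\E\big[B(\mu,w)+\Pi_\nu(Z+\ell T\mu)\big]+\cE, \]
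where
\[ \cE=\frac nJ+\frac1{k+1}\sum_{a,j}\Big(\frac{\ell w_{aj}}{\nu_{aj}}\Big)^2. \]
\end{lemma}

Its proof uses the following way of passing from correlated Gaussians to independent ones.

\begin{lemma}\label{lem:decor}
Let $M(\chi),H(\chi)$ be positive semidefinite matrices whose dimensions and norms are $N^{O(1)}$, and let $\psi(\rho)=\E_\rho\tr(M(\chi)H(\chi'))$. Then $\psi(0)\le16V^2\int_0^{1/2}\psi$, up to a negligible additive error.
\end{lemma}
\begin{proof}
Expanding in Hermite polynomials gives $\psi(\rho)=\sum_i\psi_i\rho^i$, and $|\psi_i|\le N^{O(1)}$ by Cauchy--Schwarz. On $[0,\frac12]$ the truncation $P$ of degree $V$ is therefore negligibly far from $\psi$. Markov's inequality for polynomials gives $\max|P'|\le4V^2\max|P|$ on this interval. Hence $|P|\ge\frac12\max|P|$ on a subinterval of length $1/(8V^2)$, and $|P(0)|\le16V^2\int_0^{1/2}|P|$. The claim follows because $\psi\ge0$.
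\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:snap}]
Write $\Pi(\mu)=\Pi_\nu(Z+\ell T\mu)$ and $Q=Q_\nu$. For an array $p$ indexed by rows and labels, and for $\beta\in[0,1]$, define
\[ \Lambda_\beta(p)=\max_{\mu\in\Delta}\big\{\ip p{\mu-w}-B(\mu,w)-\beta\Pi(\mu)\big\}. \]
This function is convex. By strong convexity the maximizer $\mu_\beta(p)$ is unique and $1$-Lipschitz in $p$. We have $\nabla\Lambda_\beta=\mu_\beta-w$ and $\partial_\beta\Lambda_\beta=-\Pi(\mu_\beta)$. It suffices to show that $\E\Lambda_1(-4\ell T^\top\zeta)\le\cE$ up to a negligible error. We omit negligible terms below.

\emph{Step 1: replace the error by a Gaussian.} For a kink put $b=T^\top d$. Define
\[ H(\chi)=\int_{t_0}^1\!\int bb^\top\,\dd\cK_{X_t,t}\,\dd t,\qquad\bar H=\E H(\chi). \]
Let $b_1,\dots,b_{nR}$ come from the sampled kinks, with $b_i=0$ if nothing was returned. Then $\E\sum_ib_ib_i^\top=\frac{nR}{\Gamma W}\bar H\preceq R\bar H$. Each nonzero $\sqrt2\,b_i$ is the difference of the indicators of two suffixes, so $b_ib_i^\top\preceq VQ_0$. By (P3),
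\[ \sum_ib_ib_i^\top\preceq V(R\bar H+VQ_0) \]
except with negligible probability.

Now symmetrize using (P1). Given the samples, the resulting vector is Gaussian with covariance at most $V^{O(1)}(\ell/R)^2\sum_ib_ib_i^\top$. So for some $\alpha=V^{O(1)}\ell^2/R$,
\begin{equation}\label{eq:gauss}
\E\Lambda_1(-4\ell T^\top\zeta)\le\E\Lambda_1(q+q_0),
\end{equation}
where $q\sim\cN(0,\alpha\bar H)$ and $q_0\sim\cN(0,(\alpha/R)Q_0)$ are independent.

\emph{Step 2: trade $q$ against $\Pi$.} Let $\theta=8V^2\alpha A/\ell$, so that $\theta\lesssim\ell/R$. Take an independent $\chi\sim\cN(0,Q^{-1})$ and set
\[ p_\beta=\sqrt\beta\,q+q_0+\theta Q\chi,\qquad U(\beta)=\E\Lambda_\beta(p_\beta). \]
By Jensen's inequality the right side of \eqref{eq:gauss} is at most $U(1)$. We claim that $U(1)\le U(0)$.

Fix $\beta>0$, and abbreviate $\mu=\mu_\beta(p_\beta)$ and $\Lambda''=\nabla^2\Lambda_\beta(p_\beta)$. Gaussian integration by parts in $q$ gives
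\begin{equation}\label{eq:heat}
U'(\beta)=\tfrac\alpha2\E\tr(\Lambda''\bar H)-\E\Pi(\mu).
\end{equation}
Let $\chi'$ be $\rho$-correlated with $\chi$ and independent of $q,q_0$. Define
\[ \varphi(\rho)=\E_\rho\ip{\ell T\mu}{y_\nu(\chi')},\qquad\psi(\rho)=\E_\rho\tr(\Lambda''H(\chi')). \]
The Jacobian of $\ell T\mu$ with respect to $\chi$ is $\ell\theta T\Lambda''Q$. We have $s(t)\pi(\dd t)=\dd t/A$. So by \eqref{eq:deriv}, the Jacobian of $y_\nu$ in the interior of $\Omega_\nu$ is
\[ \frac1A\int_{t_0}^1\!\int d\,b^\top\,\dd\cK_{X_t,t}\,\dd t. \]
Elsewhere it has norm $N^{O(1)}$ and contributes negligibly. Thus (P2) gives
\begin{equation}\label{eq:phi}
\varphi'(\rho)=(\ell\theta/A)\,\psi(\rho).
\end{equation}
On the other hand, subtracting \eqref{eq:identity} from its own average gives
\[ \ip{\ell T\mu}{y_\nu(\chi')-\cG(\nu)}=\Pi(\mu)-\Pi_{\nu,\chi'}(Z+\ell T\mu)+\big(\Pi_{\nu,\chi'}(Z)-\Pi_\nu(Z)\big). \]
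The function $\Pi_{\nu,\chi'}$ is nonnegative and the last bracket has mean zero. Since $\varphi(0)=\E\ip{\ell T\mu}{\cG(\nu)}$, we get $\varphi(\frac12)-\varphi(0)\le\E\Pi(\mu)$.

Apply Lemma~\ref{lem:decor} with $M(\chi)=\E[\Lambda''\mid\chi]$, followed by \eqref{eq:phi}. This gives
\[ \tfrac\alpha2\E\tr(\Lambda''\bar H)=\tfrac\alpha2\psi(0)\le\frac{8V^2\alpha A}{\ell\theta}\big(\varphi(\tfrac12)-\varphi(0)\big)\le\E\Pi(\mu). \]
With \eqref{eq:heat} this proves the claim.

\emph{Step 3: bound $U(0)$.} The vector $p_0$ has covariance $\theta^2Q+(\alpha/R)Q_0$. So it is distributed as a sum $p'+p''$ of independent centered Gaussians with covariances
\[ (\theta^2V^4J+\alpha/R)\,Q_0\qquad\text{and}\qquad\theta^2V^2\diag(\nu_{aj}^{-2}). \]
We maximize $p'$ against the entropy part of \eqref{eq:B} and $p''$ against the barrier part.

Each entry of $p'$ has variance $\lesssim\ell^2J/R^2$. Since $\ell,J\le m$ and $R=V^{c_0}m^2$, this variance is at most $1/J$. By Jensen's inequality the entropy part contributes
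\[ \sum_a\E\ln\sum_jw_{aj}e^{p'_{aj}}\le\frac n{2J}. \]

For the barrier part put $h_{aj}=(k+1)w_{aj}p''_{aj}$. Its standard deviation is $\lesssim V^{-c_0}\ell w_{aj}/\nu_{aj}$, and hence at most $\ell w_{aj}/(4V\nu_{aj})\le1/(2V)$. So all $|h_{aj}|\le\frac12$ outside an event of negligible probability. On that event we use the trivial bound $\|p''\|_1$. When $|h|\le\frac12$,
\[ \max_{r>0}\{h(r-1)-(r-1-\ln r)\}=-h-\ln(1-h)\le h^2. \]
Taking $r=\mu_{aj}/w_{aj}$, the barrier part contributes at most $\frac1{k+1}\sum_{a,j}\E h_{aj}^2$. Altogether $U(0)\le\cE$.
\end{proof}

\section{SFM over Grids and Continuous Domains}\label{sec:alg}

\subsection{The algorithm}

Let $I=nR$ and $\eta=1/I$. Write $\lceil\cdot\rceil_\tau$ for rounding each entry up to a multiple of $\tau$.

\begin{algorithm}[h]
\caption{$\textsc{GridSFM}(f,J)$. Requires $k=m^2$ and $1\le J\le m$.}\label{alg}
\begin{algorithmic}[1]
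\State Let $w_0=\mu_0\in\Delta$ be uniform in each row, and let $\nu_0\gets\lceil w_0\rceil_\tau$.
\For{$r=1$ to $J'=J+\lceil\log_2m\rceil$}
  \State $\ell_r\gets\min\{m,2^{r-1}\}$, \quad $\by\gets\textsc{Snapshot}(\nu_{r-1})$, \quad $\mu^0\gets\mu_{r-1}$.\label{l:snap}
  \For{$i=0$ to $I-1$}
    \State $\nu^i\gets\nu_{r-1}+\lceil\ell_r\mu^i\rceil_\tau$, \quad $\bz^i\gets\textsc{Difference}(\nu_{r-1},\nu^i)$.\label{l:diff}
    \State $\mu^{i+1}\gets\argmin_{\mu\in\Delta}\ \eta\ell_r\ip{\by+2\bz^i}{T\mu}+\eta B(\mu,w_{r-1})+(1-\eta)B(\mu,\mu^i)$.\label{l:step}
  \EndFor
  \State Pick $i\in\{0,\dots,I-1\}$ uniformly. Set $w_r\gets\mu^i$, $\nu_r\gets\nu^i$, $\mu_r\gets\mu^I$.\label{l:pick}
\EndFor
\State \Return the best level point of $\Sigma/K$, where $\Sigma=\sum_r\ell_rTw_r$ and $K=\sum_r\ell_r$.
\end{algorithmic}
\end{algorithm}

\paragraph{Description of Algorithm~\ref{alg}.} Round $r$ adds mass $\ell_r$ to every row, and the inner loop decides where to put it. Line~\ref{l:snap} takes the snapshot. Line~\ref{l:diff} estimates how the gradient would change under the current proposal. Line~\ref{l:step} is a mirror step that counts this change twice, which produces the damping term in \eqref{eq:damping}. Line~\ref{l:pick} adopts a random proposal.

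\paragraph{Analysis of Algorithm~\ref{alg}.}

\begin{theorem}\label{thm:main}
Let $k=m^2$ and $1\le J\le m$, and let $f:\{0,\dots,k\}^n\to[-n,n]$ be submodular with $f(0)=0$. Algorithm~\ref{alg} makes $\tO(nkJ)$ oracle calls and returns $x$ with $\E f(x)-f^*\lesssim n/(mJ)$.
\end{theorem}
\begin{proof}
The preprocessing, each round, and the final line each make $\tO(nk)$ calls. This gives the bound on calls.

Let $u\in\Delta$ put weight $1-\tau$ on the labels of a minimizer and spread weight $\tau$ uniformly. Then $B(u,w_0)\lesssim n$. Greedy vectors have $\ell_1$ norm at most $2N^2$. So Theorem~\ref{thm:bach} gives $\ip g{Tu}\le f^*+O(N^{-7})$ for every greedy $g$. Likewise, the rounding on line~\ref{l:diff} changes each quantity below by $O(N^{-7})$. These errors total $o(1)$ and we omit them.

\emph{One round.} Condition on the history before round $r$, and write $\nu,w,\ell$ for $\nu_{r-1},w_{r-1},\ell_r$. We have $\ell w\le2\nu$, because $\ell_r\le2\ell_{r-1}$ for $r\ge2$ and $\ell_1w_0\le\nu_0$. So Lemma~\ref{lem:snap} applies; call its error term $\cE_r$. Put $\by=\cG(\nu)+\zeta$ and $\Pi^i=\Pi_\nu(Z_\nu+\ell T\mu^i)$.

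The minimizer on line~\ref{l:step} has positive entries. Its optimality condition and the three-point identity for Bregman divergences give
\begin{multline*}
\eta\ell\ip{\by+2\bz^i}{T(\mu^{i+1}-u)}=\eta B(u,w)+(1-\eta)B(u,\mu^i)-B(u,\mu^{i+1})\\
-\eta B(\mu^{i+1},w)-(1-\eta)B(\mu^{i+1},\mu^i).
\end{multline*}
Let $\Psi_r=B(u,w_r)+B(u,\mu_r)$. Summing over $0\le i<I$ and using line~\ref{l:pick},
\begin{multline}\label{eq:round}
\E\sum_i\eta\ell\ip{\by+2\bz^i}{T(\mu^{i+1}-u)}\\
\le\Psi_{r-1}-\E\Psi_r-\E\sum_i\Big(\eta B(\mu^{i+1},w)+\tfrac12B(\mu^{i+1},\mu^i)\Big).
\end{multline}
We split the left side into four sums and bound each from below.
\begin{enumerate}
\item The terms $\eta\ell\ip{\cG(\nu)+2\bz^i}{T(\mu^i-u)}$. Since $\bz^i$ is conditionally unbiased, \eqref{eq:damping} shows that their expected sum is at least
\[ \E\Big[\Phi(Z_{\nu_r})-\Phi(Z_\nu)+\eta\sum_i\Pi^i-\ell\ip{2\cG(\nu_r)-\cG(\nu)}{Tu}\Big]-3\delta. \]

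\item The terms $\eta\ell\ip{\cG(\nu)}{T(\mu^{i+1}-\mu^i)}$. These telescope. A prefix sum of a row of $g^\circ$ is a difference of two values of $f$, so $|\ip{\cG(\nu)}{T\mu}|\le2n^2+W$ for $\mu\in\Delta$. The sum is therefore $\lesssim mn^2/I\le n/J$ in absolute value.

\item The terms $2\eta\ell\ip{\bz^i}{T(\mu^{i+1}-\mu^i)}$. By Pinsker's inequality each is at least $-4\eta^2\ell^2\|\bz^i\|_1^2-\frac12B(\mu^{i+1},\mu^i)$. We have $\eta\ell^2\le V^{-c_0}/n$. So by Lemma~\ref{lem:diff} their expected sum is at least
\[ -\tfrac12\E\sum_i\big(\eta\Pi^i+B(\mu^{i+1},\mu^i)\big)-n/J. \]

\item The terms $\eta\ell\ip\zeta{T(\mu^{i+1}-u)}$. As $\E\zeta$ is negligible, we may replace $u$ by $w$. By Lemma~\ref{lem:snap} their expected sum is at least
\[ -\tfrac\eta4\E\sum_i\big(B(\mu^{i+1},w)+\Pi^{i+1}\big)-\cE_r. \]
By \eqref{eq:identity} and Lemma~\ref{lem:cell}, $\Pi^I\le2Wm+\delta$. So replacing $\Pi^{i+1}$ by $\Pi^i$ in this sum costs $\lesssim n/J$.
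\end{enumerate}
Insert these bounds in \eqref{eq:round}. The divergence terms on its right side cover those in items 3 and 4. The terms $\Pi^i$ in item 1 cover those in items 3 and 4. What remains is
\begin{equation}\label{eq:progress}
\E\big[\Phi(Z_{\nu_r})+\Psi_r\big]\le\Phi(Z_{\nu_{r-1}})+\Psi_{r-1}+\ell_r\E\ip{2\cG(\nu_r)-\cG(\nu_{r-1})}{Tu}+\cE_r+V^{O(1)}\frac nJ.
\end{equation}

\emph{Summing over rounds.} Fix a row and a label, and drop them from the notation. For $r\ge2$ we have $\nu_{r-1}-\nu_{r-2}\ge\ell_{r-1}w_{r-1}$, and so
\[ \Big(\frac{\ell_rw_{r-1}}{\nu_{r-1}}\Big)^2\le4\,\frac{\nu_{r-1}-\nu_{r-2}}{\nu_{r-1}}\le4\ln\frac{\nu_{r-1}}{\nu_{r-2}}. \]
For $r=1$ the left side is at most one. All masses lie between $1/(k+1)$ and $N^2$, so $\sum_r\cE_r\lesssim n$ on every run.

Next, since $\ell_{r+1}\le2\ell_r$ and $\ell_1=1$, we can write
\[ \sum_r\ell_r\big(2\cG(\nu_r)-\cG(\nu_{r-1})\big)=\cG(\nu_{J'})-\cG(\nu_0)+\sum_r\lambda_r\cG(\nu_r) \]
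with $\lambda_r\ge0$ and $\sum_r\lambda_r=K$. The inner product of this vector with $Tu$ is at most $2W+Kf^*$. Summing \eqref{eq:progress} now gives
\[ \E\Phi(Z_{\nu_{J'}})-\Phi(Z_{\nu_0})-Kf^*\lesssim n. \]

Up to rounding, $Z_{\nu_{J'}}=Z_{\nu_0}+\Sigma$, and $\|Z_{\nu_0}\|_\infty\le2$. By Theorem~\ref{thm:bach} and Lemma~\ref{lem:cell},
\[ \Phi(Z_{\nu_{J'}})\ge\ip{g(\Sigma)}{\Sigma+Z_{\nu_0}}\ge\hf(\Sigma)+\hf(Z_{\nu_0})-4W. \]
Since $\Phi(Z_{\nu_0})-\hf(Z_{\nu_0})\lesssim n$, we conclude that $\E\hf(\Sigma/K)-f^*\lesssim n/K$. Finally $K\ge mJ$, and by Theorem~\ref{thm:bach} some level point of $\Sigma/K$ has value at most $\hf(\Sigma/K)$.
\end{proof}

\subsection{Arbitrary grids and continuous functions}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Let $K_0=C\eps^{-1}\ln^C(3nk/\eps)$ for a large constant $C$. Put $m=\lceil\sqrt{\max\{k,K_0\}}\,\rceil$ and $J=\lceil K_0/m\rceil$, so that $J\le m$. On $\{0,\dots,m^2\}^n$ define
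\[ f'(x)=\tfrac n2\big(f(\min\{x,k\})-f(0)\big). \]
This function is submodular, vanishes at $0$, and has range in $[-n,n]$. By Theorem~\ref{thm:main} we can minimize it to expected error $\eps n/2$, since $mJ\ge K_0$. The number of calls is $\tO(nm^2J)=\tO(nm^2+nmK_0)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $k=\lceil2L/\eps\rceil$ and define $f'(x)=(f(x/k)-f(0))/L$ on $\{0,\dots,k\}^n$. This function is submodular with range in $[-1,1]$. Restricting $f$ to the grid raises its minimum by at most $L/k\le\eps/2$. Applying Theorem~\ref{thm:grid} to $f'$ with accuracy $\eps/(2L)$ takes $\tO(n(L/\eps)^{3/2})$ calls.
\end{proof}

\appendix
\section{Additional Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Take a balanced binary tree whose leaves are the rows in their natural order. For each depth, form an ordering of the cells as follows. List the nodes at that depth, together with any shallower leaves, from left to right. Inside each node, sort the cells as in $g(Z)$. Depth zero gives $g(Z)$ and the last depth gives $g^\circ$.

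Consider an internal node $v$. Let $c_1,\dots,c_p$ and $c'_1,\dots,c'_q$ be the sorted cells of its left and right child. Let $\phi(i,j)$ be the value of $f$ after taking all cells to the left of $v$, together with $c_1,\dots,c_i$ and $c'_1,\dots,c'_j$.

At the depth of $v$ and at the next depth, the entry of $c_i$ has the form $\phi(i,j)-\phi(i-1,j)$. By submodularity this is nonincreasing in $j$. So the two entries differ by at most
\[ r_v(c_i)=[\phi(i,0)-\phi(i-1,0)]-[\phi(i,q)-\phi(i-1,q)]\ge0. \]
Define $r_v(c'_j)$ symmetrically. Then $|g(Z)_c-g^\circ_c|\le r(c)$, where $r(c)=\sum_{v\ni c}r_v(c)$.

The sum of $r_v$ over either child telescopes to
\[ \beta_v=[\phi(p,0)-\phi(0,0)]-[\phi(p,q)-\phi(0,q)], \]
which does not depend on $Z$. The set function $S\mapsto f(k\mathbf 1_S)$ is submodular with range in $[-n,n]$, so its greedy vectors have $\ell_1$ norm at most $3n$ \cite{JB11}. As $v$ ranges over one depth, the first brackets are sums of disjoint sets of entries of one such vector. The same holds for the second brackets, using the order with the children of these nodes swapped. Hence the $\beta_v$ at one depth sum to at most $6n$, and $\sum_cr(c)=2\sum_v\beta_v\le W$.

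The preprocessing computes $g^\circ$ and all $\beta_v$. To sample, choose each pair of a node $v$ and one of its children with probability $\beta_v/W$. Then choose a cell $c$ of that child with probability $r_v(c)/\beta_v$. This can be done by binary search, since a prefix sum of $r_v$ costs four calls. Overall $c$ is chosen with probability $r(c)/W$. Compute $r(c)$ and $g(Z)_c$ with $O(\log N)$ calls, and accept with probability $|g(Z)_c-g^\circ_c|/r(c)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kink}]
Fix $c=(a,j)$ and condition on $\xi_a$. Then $g(Y)_c=f(x+e_a)-f(x)$, where $x_a=j-1$ and the other coordinates of $x$ are independent. For $c'=(b,l)$,
\[ \Pr[x_b\ge l]=1-\sigma(u),\qquad u=\xi_a+(Z_c-Z_{c'})/t. \]
Here $u$ is the value of $\xi_b$ at which $c$ and $c'$ tie. The conditional mean of $g(Y)_c$ is multilinear in these probabilities, and its partial derivative in $\Pr[x_b\ge l]$ is $-\E[\kappa_{cc'}\mid\xi_a]$. In the direction $(v,\dot t)$, this probability has derivative
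\[ -\frac{\sigma'(u)}t\big(v_c-v_{c'}+\dot t(\xi_a-u)\big), \]
which is continuous and locally bounded uniformly in $\xi_a$. Summing over $c'$, averaging over $\xi_a$, and using the symmetry of $\cK_{Z,t}$ gives coordinate $c$ of \eqref{eq:deriv}.

To sample, draw $\xi$ and apply Lemma~\ref{lem:cell} at $Y=Z+t\xi$ to get a cell $c=(a,j)$. Draw $\lambda$ uniformly between $0$ and $g(Y)_c-g^\circ_c$. Given $\xi$, the pair $(c,\lambda)$ has density $1/W$ on its range.

Now keep the other rows fixed and let $\xi_a$ vary. As $c$ rises past a cell $c'$ of another row, $g(Y)_c-g^\circ_c$ increases by $\kappa_{cc'}$. By binary search over the position of $c$, find the cell $c'$ whose jump covers $\lambda$, and return nothing if there is none. Let $u$ be the value of $\xi_a$ at which $c$ and $c'$ tie. Accept with probability $\sigma(u)$ if $\lambda>0$, and with probability $1-\sigma(u)$ if $\lambda<0$. On acceptance, return $(c,c',\xi)$ with $\xi_a$ replaced by $u$.

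Fix the other rows and a level $\lambda$ covered by the jump at $c'$. If $\lambda>0$, it can be drawn exactly when $\xi_a>u$, which has probability $1-\sigma(u)$. If $\lambda<0$, it can be drawn exactly when $\xi_a<u$, which has probability $\sigma(u)$. In both cases it is drawn and accepted with density $\sigma'(u)/W$. Integrating over the jump gives $\kappa_{cc'}\sigma'(u)/W$, which is the weight assigned by $(t/W)\cK_{Z,t}$.
\end{proof}

\end{document}
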